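# Context-Sensitive Influence and the Number of Stable Network Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many action features the network response model SPIN needs before most sets of nodes can occur as responses, and how many it saves by letting influence depend on the action. We use the formulation of the model without activation order, and call a response *stable* if it is a strict local maximum of the score for some action.

For every network on $n$ nodes we determine, up to powers of $\log n$, the number of features needed to make half of all responses stable. The answer is a rank parameter of the network, and it is the same with and without context-sensitive influence. Suppose that a model with $k\ge1$ features makes even a fraction $n^{-k}$ of the responses stable. Then a model with fixed influences and $O(k\log^3 n)$ freely chosen features makes a fraction $1-1/n$ stable, and one with $O(k^2\log^4 n)$ features makes all of them stable. This remains true if the original scores are polynomials of degree up to $n$ in the features.

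The lower bounds also apply to exact inference. On almost every network, and on every network without 4-cycles, $n/\mathrm{polylog}\,n$ features are needed to obtain half of the responses as unique maximizers.

## 1. Introduction

Classical models of influence attach a fixed strength to each link of a network (Kempe et al., 2003). Su, Gionis & Rousu (2014) proposed that this strength should vary with the action being spread. In their model, SPIN, every edge score is a linear function of the features of the action, and the predicted response is the subnetwork of highest score. The network may have more nodes than the action has features: their largest Memetracker instance has 333 nodes and 179 features.

A predictor with few features may be unable to produce certain outputs on any input. For labels that are predicted independently, this follows from counting the cells of a hyperplane arrangement (Cover, 1965). The effect has been studied for restricted Boltzmann machines (Montúfar & Morton, 2015), for softmax layers (Yang et al., 2018) and, closest to our setting, for multi-label classifiers (Grivas et al., 2024). In a network the counting argument applies only to an independent set of nodes, and in a typical graph such sets have logarithmic size. Interactions can also remove the obstacle altogether: on a clique, one feature suffices to produce every response.

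A related problem arises in index coding, where each node recovers its own bit from a short broadcast and the bits of its neighbours. The best linear codes are governed by the minrank of Haemers (1979), as shown by Bar-Yossef et al. (2011), while nonlinear codes can be much shorter (Lubetzky & Stav, 2009). In SPIN the action plays the role of the broadcast. It consists of real numbers of unlimited precision, and it also sets the weights with which a node reads its neighbours. Bounds for linear codes or finite alphabets therefore do not apply.

Our starting point is that this second role of the action is the distinctive feature of SPIN, and that we know of no analysis of what it adds to the range of the model. We therefore compare SPIN with its restriction in which the action affects only the external stimuli. We show that, on every network, the two need the same number of features to make most responses stable, up to logarithmic factors. The proof takes an arbitrary context-sensitive model, freezes it at a few actions, and shows that its influence matrices there contain a linear code.

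## 2. Preliminaries

Let $G$ be the undirected graph underlying the network, on the non-root nodes $V=\{1,\dots,n\}$, with $n\ge2$. A *response* is a vector $x\in\{-1,+1\}^n$ whose positive entries mark the activated nodes. A *coupling matrix* of $G$ is a real symmetric matrix that vanishes on the diagonal and on non-adjacent pairs.

We use the quadratic program (QP) of Su et al. (2014), which scores node labels and ignores the order of activation. Up to a term independent of $x$, its objective for an action $a\in\mathbb R^k$ is

$$F(a,x)=\langle h(a),x\rangle+\tfrac12\,x^TJ(a)\,x,$$

where $J(a)$ is a coupling matrix. A directed edge $(u,v)$ contributes $(s_{\tt pp}+s_{\tt nn}-s_{\tt pn})/4$ to $J_{uv}$. Scores may have either sign and the root is joined to every node, so every pair $(h,J)$ arises in this way.

A *model with $k$ features and degree $\ell\ge1$* is a pair $(h,J)$ whose entries are polynomials in $a\in\mathbb R^k$ of degree at most $\ell$. The case $\ell=1$ is SPIN with an additional constant feature, which we do not count. Larger $\ell$ covers polynomial kernels. A model has *fixed influence* if $\ell=1$ and $J$ is constant, so that only the root edges need to depend on the action.

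The *local field* is $f=h(a)+J(a)x$. Changing the label of node $j$ lowers the score by $2x_jf_j$. We call $x$ *stable at $a$* if $x_jf_j>0$ for all $j$. The *coverage* of a model is the fraction of the $2^n$ responses that are stable at some action.

A unique maximizer of $F(a,\cdot)$ is stable, so upper bounds on coverage also limit exact inference. Since $a$ ranges over all of $\mathbb R^k$, these bounds hold for every feature map. Our constructions, on the other hand, choose the features freely.

Logarithms are to base 2, and $c,C,c_1,C_1,\dots$ are positive absolute constants. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

## 3. Coverage of network response models

### 3.1. The response rank

Call a square matrix $R$, not necessarily symmetric, *dominant* if

$$R_{jj}>\Big(\sum_{i\ne j}R_{ji}^2\Big)^{1/2}\quad\text{for all } j.$$

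The *response rank* of $G$ is

$$\rho(G)=\min\{\operatorname{rank}(R-J): R\text{ dominant},\ J\text{ a coupling matrix of }G\}.$$

Requiring $R$ to be diagonal would give a symmetric version of minrank over the reals. Clearly $1\le\rho(G)\le n$, and block-diagonal matrices show that $\rho$ is subadditive over partitions of $V$.

Our main result says that no model can do much better than the response rank.

**Theorem 1** *Suppose that a model on $G$ with $k$ features and degree $\ell$ has coverage at least $2^{-t}$. Put $s=1+t+k\log(n\ell)$. Then*

$$\rho(G)\le C\,s\,\log(2+n/s).$$

Fixed influences come close to this limit.

**Theorem 2** *Every $G$ has a fixed-influence model with at most $\lceil 8\ln n\rceil\rho(G)$ features and coverage at least $1-1/n$. It also has one with at most $\rho(G)^2$ features and coverage $1$. In both, the action used for a response $x$ is a linear function of $x$.*

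For $\ell=1$, the least number of features giving coverage at least $1/2$ therefore lies between $c\rho(G)/\log^2n-1$ and $C\rho(G)\log n$, whether or not influence depends on the action. Taking $t=k\log n$ gives the following comparison.

**Corollary 1** *Suppose that a model on $G$ with $k\ge1$ features and degree at most $n$ has coverage at least $n^{-k}$. Then fixed-influence models on $G$ attain coverage at least $1-1/n$ with $O(k\log^3n)$ features, and coverage $1$ with $O(k^2\log^4n)$ features.*

### 3.2. Models with fixed influence

We need a partition lemma due to Ball (see Alon, 2006). Its short proof is recalled in the supplementary material.

**Lemma 1** *Let $P$ be a nonnegative square matrix with zero diagonal and row sums less than $1$. There is a positive vector $w$ with $\sum_iw_iP_{ij}<w_j$ for all $j$. For every integer $q\ge1$, the indices can be split into at most $q$ parts so that each row sums to less than $2/q$ within its own part.*

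To prove Theorem 2, take $R$ and $J$ attaining $\rho=\rho(G)$. Put $N_{ji}=R_{ji}/R_{jj}$ for $i\ne j$, and $N_{jj}=0$. Lemma 1 applies to $P_{ji}=N_{ji}^2$.

**Most responses.** Partition $V$ with $q=\lceil8\ln n\rceil$. Obtain $R'$ and $J'$ by setting all entries between different parts to zero. Then $R'-J'$ has rank at most $q\rho$. Use the couplings $J'$, and let $h(a)$ be a linear parametrization of the column space of $R'-J'$.

For a response $x$, choose $a$ linearly in $x$ so that $h(a)=(R'-J')x$. The local field is $R'x$, so

$$\frac{x_jf_j}{R_{jj}}=1+\sum_{i\text{ in the part of }j}N_{ji}x_ix_j .$$

For uniform $x$, Hoeffding's inequality shows that this is nonpositive with probability at most $e^{-q/4}\le n^{-2}$. A union bound gives coverage at least $1-1/n$.

**All responses.** Divide row $j$ of $R-J$ by $R_{jj}$ to obtain a matrix $B$. It has unit diagonal and agrees with $N$ on non-adjacent pairs. With $w$ from Lemma 1, set

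$$Z_{ji}=\sqrt{w_jw_i}\,B_{ji}B_{ij}.$$

The matrix $Z$ is symmetric, has rank at most $\rho^2$, and has $Z_{jj}=w_j$. Summing over the non-neighbours $i\neq j$ of $j$ and using Cauchy–Schwarz,

$$\sum_{i}|Z_{ji}|\le\sqrt{w_j}\Big(\sum_iP_{ji}\Big)^{1/2}\Big(\sum_iw_iP_{ij}\Big)^{1/2}<w_j .$$

Give each edge $ij$ the coupling $-Z_{ij}$, let $h(a)$ parametrize the column space of $Z$, and choose $h(a)=Zx$. Then $|f_j-w_jx_j|<w_j$ for all $j$, so $x$ is stable. This proves Theorem 2. ∎

### 3.3. Freezing a context-sensitive model

The proof of Theorem 1 must allow for weights of very different sizes and for arbitrarily small local fields. We measure the field at a node against the distance from its row of $J(a)$ to the span of a few other rows. This comparison does not change when a row and its field are rescaled.

We use two lemmas, both proved in the supplementary material. The first is a variant of the bound of Warren (1968), a standard tool for models with real parameters (Goldberg & Jerrum, 1995).

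**Lemma 2** *Consider $\nu\ge k+m\ge1$ real polynomials in $(a,b)\in\mathbb R^k\times\mathbb R^m$, of degree at most $D\ge1$ in $a$ and at most $2$ in $b$. They take at most $D^k\big(200\nu/(k+m)\big)^{k+m}$ sign patterns in $\{-,0,+\}^\nu$.*

Write $y_j=y_j(a)$ for row $j$ of $J(a)$. For a nonempty $T\subseteq V$, call a response $x$ *$T$-flat* if there is an action at which the rows $y_j$, $j\in T$, are linearly independent and

$$|f_j|\le\tfrac14\operatorname{dist}\big(y_j,\operatorname{span}\{y_i:i\in T\setminus\{j\}\}\big)\quad\text{for all }j\in T.$$

**Lemma 3** *The fraction of responses that are $T$-flat is at most $2(n\ell)^{C_1k}e^{-c_1|T|}$.*

The central step finds a constant fraction of the network with small response rank.

**Lemma 4** *Under the hypotheses of Theorem 1, there is a set $S\subseteq V$ with $|S|\ge cn$ and $\rho(G[S])\le Cs$.*

*Proof.* Let $\mathcal X$ be the set of responses that are stable at some action. Fix one such action for each $x\in\mathcal X$, and evaluate all quantities associated with $x$ at that action.

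Choose a constant $\delta\in(0,1/2)$ such that $\sum_{i\le\delta m}\binom mi\le e^{c_1m/4}$ for all $m$. Let $m=\lceil C_2s\rceil$, with $C_2\ge1$ large enough that

$$2(n\ell)^{C_1k}e^{-c_1m/4}\le2^{-t-1}.\tag{1}$$

A small constant $c_2\le1/4$ will be fixed below. If $m>c_2n$, we can take $S=V$. We assume from now on that $m\le c_2n$.

**Many fields are large.** Fix a set $M$ of $m$ nodes. For $x\in\mathcal X$, let $T$ consist of those $j\in M$ for which

$$|f_j|\le\tfrac14\operatorname{dist}\big(y_j,\operatorname{span}\{y_i:i\in M\setminus\{j\}\}\big).$$

Stability gives $f_j\ne0$. These distances are therefore positive, and the rows indexed by $T$ are independent. The distances can only grow when $M$ is replaced by $T$, so $x$ is $T$-flat whenever $T$ is nonempty.

By Lemma 3, a union bound over $T$, and (1), at most half of $\mathcal X$ has $|T|\ge(1-\delta)m$. Thus, for uniform $x\in\mathcal X$ and uniform $j\in M$, we have $j\notin T$ with probability at least $\delta/2$.

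Now let $M$ be random as well, and condition on $I=M\setminus\{j\}$. We obtain a fixed set $I$ of $m-1$ nodes such that, with

$$d_j=\operatorname{dist}\big(y_j,\operatorname{span}\{y_i:i\in I\}\big),$$

the inequality $|f_j|>d_j/4$ holds with probability at least $\delta/2$ over $x\in\mathcal X$ and $j\notin I$. It always holds for $j\in I$, where $d_j=0$. Hence

$$\mathbb E_{x\in\mathcal X}\,\#\{j\in V:|f_j|>d_j/4\}\ge\delta n/2.\tag{2}$$

**Pivotal nodes.** Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\operatorname{span}\{y_i:i\in I\}$, and put $R=J(a)\Pi$. Row $R_j$ has norm $d_j$, and

$$\operatorname{rank}(R-J(a))\le m.\tag{3}$$

Choose $b\in\mathbb R^I$ with $x-\Pi x=\sum_{i\in I}b_iy_i$. Then

$$f_j=u_j+\langle R_j,x\rangle,\qquad u_j=h_j+\sum_{i\in I}b_i\langle y_j,y_i\rangle .$$

Call $j$ *pivotal* for $x$ if $|R_{jj}|>d_j/16$. We claim that some $x\in\mathcal X$ has at least $\delta n/16$ pivotal nodes. Suppose that none does. We will show that some labels of a response can then be guessed too well from the others.

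**Guessing hidden labels.** As in decoupling arguments for quadratic forms, hide each node independently with probability $p=\delta/2^{13}$. Let $H$ be the hidden set. For $j\in H$, estimate the field by

$$e_j=u_j+\frac1{1-p}\sum_{i\notin H}R_{ji}x_i .$$

Given $x$ and the event $j\in H$, this has mean $f_j-R_{jj}x_j$ and variance at most $2pd_j^2$. If $j$ is not pivotal, Chebyshev's inequality gives

$$\Pr\big(|e_j-f_j|>d_j/8\ \big|\ x,\ j\in H\big)\le512p=\delta/16.\tag{4}$$

This includes the case $d_j=0$, in which $e_j=f_j$.

Define the guess $g_j=\operatorname{sign}e_j$ if $|e_j|>d_j/8$, and $g_j=0$ otherwise. If $|e_j-f_j|\le d_j/8$, a nonzero guess equals $\operatorname{sign}f_j=x_j$, and the guess is nonzero whenever $|f_j|>d_j/4$. So in all cases

$$g_jx_j\ge\mathbf 1\big[|f_j|>d_j/4\big]-2\cdot\mathbf 1\big[|e_j-f_j|>d_j/8\big].$$

Put $\beta=p\delta/8$. By (2), (4) and the assumed bound on the number of pivotal nodes,

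$$\mathbb E_{x,H}\sum_{j\in H}g_jx_j\ge pn\Big(\frac\delta2-\frac\delta8-\frac\delta8\Big)=2\beta n .$$

Fix a set $H$ for which the expectation over $x$ is at least $2\beta n$. The sum never exceeds $n$, so at least a fraction $\beta$ of $\mathcal X$ satisfies

$$\sum_{j\in H}g_jx_j\ge\beta n.\tag{5}$$

**Counting the guesses.** Fix the labels outside $H$. The vector $g$ still depends on the hidden labels through $(a,b)$, but it takes few values.

There are at most $2^m$ choices for a subset of $I$ whose rows form a basis of $\operatorname{span}\{y_i:i\in I\}$. Fix one, and let $\gamma(a)$ be its Gram determinant, with $\gamma=1$ for the empty set. Wherever this subset is a basis, $\gamma>0$ and the entries of $\gamma\Pi$ are given by polynomials in $a$ of degree at most $2(m-1)\ell$. There $g$ is determined by the signs of

$$\gamma e_j\quad\text{and}\quad\gamma^2\big(e_j^2-d_j^2/64\big),\qquad j\in H.$$

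These are at most $2n$ polynomials, of degree at most $4m\ell$ in $a$ and at most $2$ in $b$. We apply Lemma 2, adding constant polynomials and one dummy variable. Since $4m\le n$ and $k\le k\log(n\ell)\le m$, the number of possible vectors $g$ is at most

$$2^m(4m\ell)^k\Big(\frac{400n}{k+m}\Big)^{k+m}\le\Big(\frac{800n}m\Big)^{2m}.$$

For each fixed $g$, Hoeffding's inequality shows that at most a fraction $e^{-\beta^2n/2}$ of the labellings of $H$ satisfy (5). Therefore

$$\beta\,2^{-t}\le(800n/m)^{2m}\,e^{-\beta^2n/2}.$$

As $t\le m$ and $m\ge1$, this implies $\beta^2/2\le(2m/n)\ln(Cn/m)$. That is false for $m\le c_2n$ if $c_2$ is small enough, and the claim follows.

**Extracting a dominant block.** Take a response with at least $\delta n/16$ pivotal nodes, and freeze the model at its action. On at least half of these nodes, $R_{jj}$ has the same sign $\sigma$. Apply Lemma 1 to those nodes, with $P_{ji}=R_{ji}^2/(256R_{jj}^2)$ for $i\ne j$ and $q=512$. On each part, $\sigma R$ is dominant. The largest part $S$ has at least $\delta n/2^{14}$ nodes. Since $\sigma J(a)$ restricts to a coupling matrix of $G[S]$, (3) gives $\rho(G[S])\le m$. ∎

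### 3.4. Covering the network

We now prove Theorem 1. Let $U\subseteq V$. By averaging, there is a labelling of $V\setminus U$ for which at least a fraction $2^{-t}$ of the extensions are stable at some action. Absorbing these fixed labels into $h$ gives a model on $G[U]$ with $k$ features, degree $\ell$, and coverage at least $2^{-t}$.

Starting from $U=V$, we can therefore apply Lemma 4 as long as $|U|>s$. Each round removes a constant fraction of $U$, and the removed set has response rank at most $Cs$. After $O(\log(2+n/s))$ rounds at most $s$ nodes remain, and their response rank is at most $s$. Subadditivity completes the proof. ∎

## 4. Evaluation on network families

We now evaluate the bounds on particular networks, where they also have consequences for exact inference. Let $\alpha$ be the independence number of $G$ and $\bar\chi$ its clique cover number. Let $\iota$ be its *inertia bound*, the least number of nonnegative eigenvalues of a coupling matrix.

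### 4.1. Baselines and graph parameters

**Independent sets.** Let $\ell=1$, and fix the labels outside a maximum independent set. The stable labels on that set are the signs of $\alpha$ affine functions of $a$. Counting cells, as in Cover (1965), bounds the coverage by $2^{-\alpha}\sum_{i\le k}\binom\alpha i$. Coverage $1/2$ thus requires $k\ge(\alpha-1)/2$.

**Clique covers.** Partition $V$ into cliques $U_1,\dots,U_{\bar\chi}$. Up to a term independent of $x$, the score

$$-\sum_{i=1}^{\bar\chi}\Big(a_i-\sum_{j\in U_i}2^jx_j\Big)^2$$

is a fixed-influence model. Every response is its unique maximizer at the action that makes all the squares vanish.

The response rank can be bounded in terms of these parameters.

**Lemma 5** *For every graph, $\iota^2/(16n)\le\rho\le\bar\chi$.*

*Proof.* For the upper bound, take $R=\mathrm{Id}$ and let $J$ equal $-1$ on the edges inside the cliques of a cover, and $0$ elsewhere.

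For the lower bound, take $B$ and $N$ from Section 3.2, and keep only the entries within the parts of a partition from Lemma 1. The resulting matrix is $B'=\mathrm{Id}+N'+W$, where $W$ is supported on edges, $\operatorname{rank}B'\le q\rho$, and $\|N'\|_F^2\le2n/q$. The symmetric part of $N'$ has at most $2n/q$ eigenvalues that are at most $-1$.

For $z\in\ker B'$ we have $z^TWz=-\|z\|^2-z^TN'z$. Hence the coupling matrix $W+W^T$ is negative definite on a subspace of codimension at most $q\rho+2n/q$. Choosing $q=\lceil\sqrt{n/\rho}\,\rceil$ gives $\iota\le4\sqrt{n\rho}$. ∎

### 4.2. Results

Kwan & Wigderson (2024) proved that $\iota\ge(\sqrt3-\frac32)n$ for every graph without 4-cycles. Chen & Zhang (2026) proved that $\iota\ge cn/\log n$ with high probability for the random graph $G(n,\frac12)$. Combining these results with Lemma 5 and Theorem 1 gives a lower bound on $s$, and hence the following.

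**Corollary 2** *Every model with $k$ features and degree $\ell$ has coverage at most $2(n\ell)^k2^{-\theta}$, where*

- *$\theta=cn$ if $G$ has no 4-cycle;*
- *$\theta=cn/(\log^2n\log\log n)$ with high probability if $G=G(n,\frac12)$, simultaneously for all models.*

**Exact inference.** Table 1 collects the bounds for $\ell=1$. On these families, context-sensitive influence saves at most a polylogarithmic factor even when responses must be unique maximizers. The first row uses only the baselines. The other two go well beyond them: $\alpha=O(\log n)$ for random graphs, and $\alpha$ can be $O((n\log n)^{2/3})$ for graphs without 4-cycles (Bohman & Keevash, 2010).

| Network | Necessary for half of the responses, any influence | Sufficient for all responses, fixed influence |
|---|---|---|
| Perfect graph | $(\alpha-1)/2$ | $\alpha$ |
| No 4-cycle | $\Omega(n/\log n)$ | $n$ |
| $G(n,\frac12)$, with high probability | $\Omega\big(n/(\log^3n\log\log n)\big)$ | $O(n/\log n)$ |

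*Table 1.* Numbers of features for exact inference. The last entry uses the clique cover number of a random graph (Bollobás, 1988).

**Effect of the degree.** One feature can control $\lfloor\log\ell\rfloor$ nodes: set $J=0$, and let the $h_j$ interpolate the binary digits of an integer, written as signs. For $n\le\ell\le2^n$, every response is then a unique maximizer with $O(n/\log\ell)$ features. On graphs without 4-cycles, Corollary 2 matches this up to a constant factor. The term $k\log(n\ell)$ in Theorem 1 therefore has the right order in this range.

## 5. Discussion

We have shown that the number of features needed to make most responses stable is a property of the network, given up to logarithmic factors by its response rank. Action-dependent influence, nonlinear encodings and polynomial kernels of degree up to $n$ together save at most a polylogarithmic factor over fixed influences with a linear encoding.

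The result concerns which responses a model can support. It does not compare accuracy for a given feature map, where context-sensitivity may well help, and it weights all responses equally. It does not cover scores that depend on activation order, or the GREEDY procedure of Su et al., whose outputs need not be stable. Two questions remain open: whether the square in Theorem 2 is necessary for full coverage, and whether an analogue of Corollary 1 holds for unique maximizers on every network.

## Supplementary material

**Proof of Lemma 1.** The series $w^T=\mathbf 1^T\sum_{i\ge0}P^i$ converges to a positive vector with $w^TP=w^T-\mathbf 1^T$. This proves the first statement.

Give the pair $\{i,j\}$ the weight $w_jP_{ji}+w_iP_{ij}$. Choose a partition into $q$ possibly empty parts that minimizes the total weight inside parts. The pairs containing $j$ have total weight less than $2w_j$. At most a fraction $1/q$ of this lies in the part of $j$, since otherwise moving $j$ would improve the partition. Dividing by $w_j$ proves the second statement. ∎

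**Proof of Lemma 2.** We use the following form of Warren's theorem. If $\nu'\ge\kappa$ real polynomials in $\kappa$ variables have degree at most $D'$, then the set on which none of them vanishes has at most $(8eD'\nu'/\kappa)^\kappa$ connected components.

Choose a witness point for each sign pattern. Replace each polynomial $\pi$ by $\pi+\varepsilon$ and $\pi-\varepsilon$. For small $\varepsilon>0$, the new polynomials are nonzero at all witnesses, and different witnesses have different sign patterns. Rescale $b$ so that all witnesses have $b\in(-1,1)^m$.

Substitute $b_i=T_D(z_i)$, where $T_D$ is the Chebyshev polynomial of degree $D$, and add the $m$ polynomials $T_D(z_i)^2-1$. Their zeros cut $(-1,1)^m$ into $D^m$ boxes, each of which is mapped onto $(-1,1)^m$ by the substitution. Each witness therefore has $D^m$ preimages, and all preimages of all witnesses lie in distinct components.

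We now have at most $3\nu$ polynomials of degree at most $3D$. The number of witnesses is thus at most

$$D^{-m}\big(72eD\nu/(k+m)\big)^{k+m},$$

and $72e<200$. ∎

**Proof of Lemma 3.** We use the small-ball inequality of Latała et al. (2007), in the form of Rudelson & Vershynin (2013, Corollary 2.4). For a fixed nonzero matrix $Q$, a fixed vector $v$, and uniform $x\in\{-1,+1\}^n$,

$$\Pr\big(\|Qx+v\|<\tfrac12\|Q\|_F\big)\le2\exp\big(-c\|Q\|_F^2/\|Q\|^2\big).\tag{6}$$

Let $\tau=|T|$, and let $Y$ be the $\tau\times n$ matrix with rows $y_j$, $j\in T$. We consider only actions at which $\Gamma=YY^T$ is invertible. The squared distance from $y_j$ to the span of the other rows of $Y$ is $1/(\Gamma^{-1})_{jj}$. This is the fact behind the negative second moment identity of Tao et al. (2010). Let $\Delta$ be the diagonal matrix of these squared distances, and put

$$K=Y^T(\Gamma+\Delta)^{-1},\qquad Q=KY,\qquad v=Kh_T .$$

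With $X=\Delta^{-1/2}Y$ we have

$$K=X^T(XX^T+\mathrm{Id})^{-1}\Delta^{-1/2},\qquad Q=X^T(XX^T+\mathrm{Id})^{-1}X .$$

The matrix $(XX^T)^{-1}=\Delta^{1/2}\Gamma^{-1}\Delta^{1/2}$ has unit diagonal, so its eigenvalues $\mu_1,\dots,\mu_\tau>0$ have mean $1$. The nonzero eigenvalues of $Q$ are $1/(1+\mu_i)$. Using the convexity of $(1+\mu)^{-2}$, we obtain

$$\|Q\|\le1,\qquad\|Q\|_F^2\ge\tau/4 .\tag{7}$$

The singular values of $X^T(XX^T+\mathrm{Id})^{-1}$ have the form $\lambda/(1+\lambda^2)\le1/2$. If $a$ witnesses that $x$ is $T$-flat, then $\|\Delta^{-1/2}f_T\|\le\sqrt\tau/4$, and so

$$\|Qx+v\|=\|Kf_T\|\le\sqrt\tau/8.\tag{8}$$

In particular, at such an action all entries of $Q$ and $v$ lie in $[-2n,2n]$.

These entries are rational functions of $a$ of degree $(n\ell)^{O(1)}$, with denominators that do not vanish when $\Gamma$ is invertible. Compare each entry with every multiple of $1/(100n^2)$ in $[-2n,2n]$. Each comparison is decided by the sign of a polynomial of degree $(n\ell)^{O(1)}$. By Lemma 2 with $m=0$, adding constant polynomials if necessary, the outcomes divide the actions into at most $(n\ell)^{C_1k}$ classes. For $k=0$ there is at most one class.

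In each class that contains a witness of flatness, choose one, with associated pair $(Q_0,v_0)$. By (7) and (8), every $T$-flat response with a witness in that class satisfies

$$\|Q_0x+v_0\|\le\frac{\sqrt\tau}8+\frac{n^{3/2}+n^{1/2}}{100n^2}<\frac{\sqrt\tau}4\le\frac12\|Q_0\|_F .$$

By (6) and (7), at most a fraction $2e^{-c_1\tau}$ of all responses satisfy this inequality. Summing over the classes proves the lemma. ∎
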